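# Sparse polynomial interpolation without conjugate moments: what does it cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Josz, Lasserre and Mourrain interpolate a sparse real polynomial by recovering a signed atomic measure on the torus $\mathbb T^n$ through total variation minimization. As a heuristic, they proposed to use only the moments $\int z^\alpha d\mu$ with $\alpha\in\mathbb N^n$, up to a given total degree, and they asked whether the recovery guarantee survives. We show that it does, and we determine the cost. A measure with $r$ atoms that is recovered at degree $d$ with conjugate moments is recovered at degree $2n(d+1)(r+1)$ without them. This holds both for total variation minimization and for its semidefinite relaxation. For $n\ge2$ we construct measures that do require a degree of order $dr$. As a result, for each fixed $n\ge 2$, removing the conjugates raises the degree from $d$ to $\Theta(d^{n+1})$ in the worst case. For positive measures, degree $r$ always suffices for total variation minimization, and this bound is attained. An explicit polynomial with $n$ terms in $n$ variables is recovered from $O(n^6)$ evaluations by the complete hierarchy, while the heuristic needs at least $\binom{2n}{n}$.

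**Keywords:** Super-resolution · Sparse interpolation · Semidefinite programming · Pluriharmonic polynomials

## 1 Introduction

Let $g=\sum_b g_b x^b$ be a real polynomial in $n$ variables with $r$ terms, available only through its values. Fix $\varphi\in\mathbb T^n$, write $\varphi^b=(\varphi_1^{b_1},\dots,\varphi_n^{b_n})$, and assume that the exponents of $g$ give distinct points $\varphi^b$. The starting point of Josz, Lasserre and Mourrain [7] is the identity
$$g(\varphi^\alpha)=\int_{\mathbb T^n}z^\alpha\,d\mu,\qquad \mu=\sum_b g_b\,\delta_{\varphi^b}.\tag{1.1}$$
Each evaluation provides one moment of $\mu$, so the cost of a method depends on the set of exponents $\alpha$ that it uses. With $|\alpha|=\sum_j|\alpha_j|$, three such sets appear in [7, §3.4 and §5]:
$$\mathcal A^\infty_d=\{-d,\dots,d\}^n,\qquad \mathcal A^1_d=\mathcal A^2_d-\mathcal A^2_d,\qquad \mathcal A^2_d=\{\alpha\in\mathbb N^n:|\alpha|\le d\}.$$
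The last set is the smallest. We call it *conjugate-free*, since its monomials involve no $\bar z_j$. In one variable the three sets carry the same information, because $\mu$ is real. In several variables they do not.

### Prony

Algebraic methods need no conjugates [9, 10]. If polynomials of degree $\rho$ interpolate arbitrary values on the atoms, then the Hankel matrix of order $\rho$ has rank $r$, and $\mu$ is computed from this matrix and its $n$ shifts; see [10] and [7, §2.3]. So the moments in $\mathcal A^2_{2\rho+1}$ suffice.

### Super-resolution

The convex approach of Candès and Fernandez-Granda [1] minimizes the total variation subject to the known moments. In several variables this problem is relaxed into a hierarchy of semidefinite programs [4, 7]. Huang, Nie and Yuan [6] give conditions for finite convergence of the real hierarchy. For positive measures, uniqueness goes back to Carathéodory in one variable; see also [3]. In $\mathbb R^n$, García, Hernández, Junca and Velasco [5] bound the required degree in terms of the ideal of the support. Their certificate is a sum of squares. On the torus, its analogue $\sum|p_l|^2$ involves conjugates.

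The *complete* hierarchy of [7] uses $\mathcal A^1_d$. Guided by Prony's method, its authors also propose a simplified hierarchy which uses only $\mathcal A^2_d$. It saves evaluations in their multivariate experiments. They leave open whether it retains the recovery guarantee of the complete hierarchy. We are not aware of an earlier answer, or of any bound relating the degrees that the two hierarchies need.

### Contribution

- **The guarantee is preserved** (Theorem 3.2). Recovery of $r$ atoms at degree $d$ with conjugates implies recovery at degree $2n(d+1)(r+1)$ without them. This holds for the total variation problem and for the semidefinite hierarchy. Consequently the simplified hierarchy recovers every signed measure with finitely many atoms at a finite order (Corollary 3.3).

- **The factor $r$ is necessary when $n\ge2$** (Theorem 4.2). For every $k\ge1$ and $s\le\binom{n+k}{n}$ there is an open set of configurations of $2s$ atoms that the complete hierarchy recovers at order $2k+2$, and for which conjugate-free minimization fails at every degree up to $ks/600$. Prony's method recovers them from conjugate-free data of degree $4k+3$.

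- **The worst case is $\Theta(d^{n+1})$** for each fixed $n\ge2$ (Corollary 4.4). When the starting point is optimality for the cube $\mathcal A_d^\infty$, the bound $O(ndr)$ is sharp up to an absolute constant in all three parameters (Corollary 4.5).

- **For positive measures the worst-case degree of the total variation problem is exactly $r$** (Theorem 5.1). This gives an explicit polynomial for which the simplified hierarchy needs exponentially many evaluations, and the complete one polynomially many (Example 5.2).

## 2 Notation, definitions and preliminary results

### 2.1 Notation and definitions

Throughout, $\mu=\mu_+-\mu_-$ is a real measure on $\mathbb T^n$ with $r\ge1$ atoms and total variation $\|\mu\|$. The supports of $\mu_+$ and $\mu_-$ are $X$ and $Y$, and $\Xi=X\cup Y$.

Let $\mathbb C[z]_d$ be the space of polynomials of total degree at most $d$, and $I_d(X)$ the subspace of those that vanish on $X$. *Lagrange polynomials* for $X$ are polynomials $(u_x)_{x\in X}$ with $u_x(x')=\delta_{xx'}$. We write $\rho(X)$ for the least degree in which they exist, with $\rho(\emptyset)=0$. Products of linear factors show that $\rho(X)\le|X|-1$ if $X\ne\emptyset$. An inequality $\rho(X)\le\rho$ is a full rank condition, so it persists under small perturbations of $X$.

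For $\Lambda\subset\mathbb Z^n$, let $V(\Lambda)$ be the space of real trigonometric polynomials with frequencies in $\Lambda\cup-\Lambda$. Thus
$$V(\mathcal A^2_D)=\{\operatorname{Re}p:\ p\in\mathbb C[z]_D\}.$$
Let $\Sigma_d$ be the cone of functions $\sum_l|p_l|^2$ on $\mathbb T^n$ with $p_l\in\mathbb C[z]_d$.

We let $\operatorname{dist}(z,z')$ be the largest arc length between corresponding coordinates of $z$ and $z'$. Bernstein's inequality states that $\|f'\|_\infty\le a\|f\|_\infty$ for an exponential sum $f$ on $\mathbb R$ with frequencies in $[-a,a]$. Applied along lines, it gives
$$|q(z)-q(z')|\le D\,\|q\|_\infty\operatorname{dist}(z,z'),\qquad q\in V(\mathcal A^2_D).\tag{2.1}$$

### 2.2 Super-resolution and the two hierarchies

For a finite set $\Lambda$ containing $0$, consider the following problem over real measures $\nu$:
$$\mathrm{TV}(\Lambda):\qquad \min\Big\{\|\nu\|:\ \int z^\alpha d\nu=\int z^\alpha d\mu,\ \ \alpha\in\Lambda\Big\}.$$
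By the Hahn–Banach theorem, its value is
$$\max\Big\{\int q\,d\mu:\ q\in V(\Lambda),\ \|q\|_\infty\le1\Big\}.\tag{2.2}$$
A *certificate* for $\mu$ is a real trigonometric polynomial $q$ with $\|q\|_\infty\le1$, $q=1$ on $X$ and $q=-1$ on $Y$. So $\mu$ is optimal if and only if $V(\Lambda)$ contains a certificate $q$. In that case every optimal $\nu$ has $\nu_\pm$ supported on $\{q=\pm1\}$. We call $q$ an *SOS certificate of order $d$* if, in addition, $1\pm q\in\Sigma_d$.

A *functional of order $d$* is a linear form $L$ on the span of $\{z^\gamma:\gamma\in\mathcal A^1_d\}$ that is real on real functions. It defines the Hermitian form $\langle p,p'\rangle=L(p\,\overline{p'})$ on $\mathbb C[z]_d$, whose matrix is the Toeplitz-like moment matrix of [7]. We write $L\succeq0$ if this form is positive semidefinite. We also regard measures as functionals. Consider the semidefinite program
$$\min\Big\{L_+(1)+L_-(1):\ L_\pm\succeq0\text{ of order }d,\ \ (L_+-L_-)(z^\alpha)=\int z^\alpha d\mu,\ \ \alpha\in\Lambda\Big\}.$$
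We denote it by $\mathbf P_d$ when $\Lambda=\mathcal A^1_d$, and by $\mathbf P^+_d$ when $\Lambda=\mathcal A^2_d$. These are the complete and simplified hierarchies used in [7, §4 and §5].

We say that such a program *recovers* $\mu$ if $(\mu_+,\mu_-)$ is its only optimal solution and $\rho(X),\rho(Y)\le d-2$. The second requirement is equivalent to the rank conditions of [7, §3.4], under which the atoms are extracted.

Adding a large multiple of the Haar measure to both $\mu_\pm$ gives a strictly feasible point of $\mathbf P_d$. So there is no duality gap, and the dual $\max\{\int q\,d\mu:1\pm q\in\Sigma_d\}$ is attained. Hence
$$\text{if }\mathbf P_d\text{ recovers }\mu,\text{ then }\mu\text{ has an SOS certificate of order }d.\tag{2.3}$$

Given Lagrange polynomials for $X$, the common zero set of the polynomials
$$1-\sum_{x\in X}u_x,\qquad (z_j-x_j)u_x\quad(x\in X,\ 1\le j\le n)\tag{2.4}$$
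is exactly $X$. Integrating their squared moduli and the $|u_x|^2$ shows that
$$\text{a positive measure that agrees with }\mu_+\text{ on }V(\mathcal A^1_{\rho(X)+1})\text{ equals }\mu_+.\tag{2.5}$$
The same holds for $\mu_-$ and $Y$. It follows that if $\mathbf P_d$ (resp. $\mathbf P_d^+$) recovers $\mu$, then $\mu$ is the unique solution of $\mathrm{TV}(\mathcal A^1_d)$ (resp. $\mathrm{TV}(\mathcal A^2_d)$).

### 2.3 From a certificate to recovery

A subspace $N\subset\mathbb C[z]_e$ is *stable* if $z_j(N\cap\mathbb C[z]_{e-1})\subset N$ for all $j$. It then contains every multiple of degree at most $e$ of each of its elements. If the form of a functional $L$ is positive semidefinite on $\mathbb C[z]_e$ or on $I_e(X)$, its null vectors in that space form a stable subspace, because $L(|z_jp|^2)=L(|p|^2)$.

The next lemma is a version of the usual flat extension argument; compare [2, 8].

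**Lemma 2.1.** *Let $u_x\in\mathbb C[z]_{e-1}$ be Lagrange polynomials for $X$.*

*(i) A stable subspace $N\subset\mathbb C[z]_e$ that contains the polynomials (2.4) contains $I_e(X)$.*

*(ii) If $L$ has order $e$ and $I_e(X)$ is orthogonal to $\mathbb C[z]_e$, then $L=\sum_xL(|u_x|^2)\,\delta_x$.*

*Proof.* Put $\Pi p=\sum_xp(x)u_x$. We have $1-\Pi1\in N$ and
$$z_jz^\alpha-\Pi(z_jz^\alpha)=z_j(z^\alpha-\Pi z^\alpha)+\sum_xx^\alpha(z_j-x_j)u_x .$$
By induction on the degree, $p-\Pi p\in N$ for all $p\in\mathbb C[z]_e$. This proves (i).

In (ii) we have $\langle p,p'\rangle=\langle\Pi p,\Pi p'\rangle$. In particular, for every $j$,
$$\langle u_x,u_y\rangle=\langle z_ju_x,z_ju_y\rangle=x_j\bar y_j\langle u_x,u_y\rangle .$$
So $\langle u_x,u_y\rangle=0$ when $x\ne y$, and (ii) follows. ∎

**Lemma 2.2.** *Suppose that $\mu$ has an SOS certificate of order $d$, that $\rho(X),\rho(Y)\le\rho$, and that $e\ge d+\rho+1$. Then $\rho(\Xi)\le d+\rho$. Moreover, $L=0$ is the only functional of order $e$ such that*
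$$L(1)\le0\quad\text{and}\quad L(|p|^2)\ge0\ \text{ for all }p\in I_e(X)\cup I_e(Y).\tag{2.6}$$

*Proof.* Let $q$ be the certificate, and write $1+q=\sum|a_l|^2$ and $1-q=\sum|b_l|^2$. Then $a_l\in I_d(Y)$ and $b_l\in I_d(X)$. At each $x\in X$ some $a_l$ is nonzero. Multiplying $u_x$ by $a_l/a_l(x)$, and arguing symmetrically on $Y$, gives Lagrange polynomials $v_\xi$ for $\Xi$ of degree at most $d+\rho$.

Let $L$ satisfy (2.6). Since $2L(1)=\sum L(|a_l|^2)+\sum L(|b_l|^2)$, every term of this sum vanishes. By stability, $L(|pa_l|^2)=L(|pb_l|^2)=0$ for $p\in\mathbb C[z]_{\rho+1}$. Summing over $l$ gives $L(|p|^2)=0$ for these $p$. By Lemma 2.1(i), the form vanishes identically on $I_e(X)$ and on $I_e(Y)$.

Each $v_\xi$ belongs to one of these two spaces, so their sum is $\mathbb C[z]_e$. Their intersection $I_e(\Xi)$ is therefore orthogonal to $\mathbb C[z]_e$. Lemma 2.1(ii) gives $L=\sum_\xi L(|v_\xi|^2)\delta_\xi=0$. ∎

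**Proposition 2.3.** *Under the assumptions of Lemma 2.2, and if $e\ge\rho+2$, the program $\mathbf P_e$ recovers $\mu$. It also recovers every measure obtained from $\mu$ by a sufficiently small displacement of the atoms.*

*Proof.* Otherwise there are measures $\mu^j$ with the same weights as $\mu$, whose supports $X^j,Y^j$ converge to $X,Y$, and which are not recovered. The sequence may be constant. For large $j$ we have $\rho(X^j),\rho(Y^j)\le\rho\le e-2$. So the program for $\mu^j$ has a feasible pair $(L_+,L_-)\ne(\mu^j_+,\mu^j_-)$ of cost at most $\|\mu^j\|$. The nonzero functional
$$L^j=L_+-\mu^j_+=L_--\mu^j_-$$
satisfies (2.6) for $X^j,Y^j$. Normalize it and pass to a subsequence with limit $L\ne0$.

The evaluation maps of $\mathbb C[z]_e$ on $X^j$ converge to a surjective map. Hence each element of $I_e(X)$ is a limit of elements of $I_e(X^j)$, and likewise for $Y$. So $L$ satisfies (2.6), which contradicts Lemma 2.2. ∎

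## 3 Exact recovery without conjugates

We multiply a given certificate by a function of $z_1\cdots z_n$ in order to move its frequencies into $\mathbb N^n\cup-\mathbb N^n$. Rudin uses the same device to construct pluriharmonic functions [11, §2.4]. Here the multiplier must be a trigonometric polynomial that has mean zero, is bounded by $1$, and equals $1$ at the atoms, however close together they are.

**Lemma 3.1.** *Given at most $r$ points of $\mathbb T$, there is a real trigonometric polynomial $K$ of degree at most $2r$ that has mean zero, satisfies $-1<K\le1$, and equals $1$ at these points.*

*Proof.* We may assume that there are exactly $r$ points. The polynomials of degree at most $2r$ that vanish at them form a space of dimension $r+1$. Take a basis $f_0,\dots,f_r$ of this space that is orthonormal in $L^2(\mathbb T)$, and put $S=\sum|f_l|^2$. Then $S$ vanishes at the points and has mean $r+1$.

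For any orthonormal basis of all polynomials of degree at most $2r$, the squared moduli sum to $2r+1$ on $\mathbb T$, as they do for the monomials. So $0\le S\le2r+1$. Take $K=1-S/(r+1)$. ∎

**Theorem 3.2.** *Let $\mu$ have $r$ atoms, let $d\ge1$, and let $D\ge2n(d+1)(r+1)$.*

*(a) If $\mu$ is an optimal solution of $\mathrm{TV}(\mathcal A^\infty_d)$, in particular if it is one of $\mathrm{TV}(\mathcal A^1_d)$, then it is the unique solution of $\mathrm{TV}(\mathcal A^2_D)$.*

*(b) If $\mu$ has an SOS certificate of order $d$, in particular if $\mathbf P_d$ recovers $\mu$, then $\mathbf P^+_D$ recovers $\mu$.*

*Proof.* Let $q\in V(\mathcal A^\infty_d)$ be a certificate. In case (b) we take an SOS certificate of order $d$; see (2.3). Put $W=(z_1\cdots z_n)^d$, apply Lemma 3.1 to $W(\Xi)$, and set
$$Q=q\cdot K(W).$$
Then $Q$ is a certificate. It is a combination of monomials $z^\gamma W^k$ with $\gamma\in\mathcal A^\infty_d$ and $1\le|k|\le2r$. Their exponents lie in $\pm\mathbb N^n$ and have degree at most $nd(2r+1)$. So $Q\in V(\mathcal A^2_D)$.

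By the Fejér–Riesz theorem, $1-K=|A|^2$ on $\mathbb T$, where $A$ is a polynomial of degree at most $2r$ with $A(0)\neq0$. Note that $A(W)$ vanishes on $\Xi$. Put $e=d+r$ and $m=\lceil e/d\rceil$. Bézout's identity gives $1=w^mR(w)+A(w)B(w)$ with $\deg R<2r$ and $\deg B<m$. Thus, for $\gamma\in\mathcal A^\infty_e$,
$$z^\gamma=z^\gamma W^mR(W)+z^\gamma A(W)B(W).\tag{3.1}$$
The first term on the right is a polynomial in $z$, because $md\ge e$. Since $d(m-1)<e$, its degree is at most
$$ne+nd(m-1+2r)\le2n(d+r+dr)\le D.\tag{3.2}$$

(a) The certificate $Q$ shows that $\mu$ is optimal. Let $\nu$ be any optimal solution. On its support $|Q|=1$, which forces $K(W)=1$ because $K>-1$. So $A(W)$ vanishes on this support, and $\nu_\pm$ is supported on $\{q=\pm1\}$. By (3.1), $\nu$ and $\mu$ have the same moments in $\mathcal A^\infty_e$. For $f\in V(\mathcal A^1_r)$ we obtain
$$\int f\,d\nu_\pm=\pm\frac12\int(1\pm q)f\,d\nu=\pm\frac12\int(1\pm q)f\,d\mu=\int f\,d\mu_\pm .$$
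By (2.5), $\nu=\mu$.

(b) Write $K$ for $K(W)$. We have
$$2(1\mp Q)=(1\pm q)(1-K)+(1\mp q)(1+K).\tag{3.3}$$
By the Fejér–Riesz theorem, $1+K=c+|C(W)|^2$ with $c>0$ and $\deg C\le2r$. Hence both terms on the right of (3.3) belong to $\Sigma_D$. Every feasible pair of $\mathbf P_D^+$ satisfies
$$L_+(1)+L_-(1)-\|\mu\|=L_+(1-Q)+L_-(1+Q)\ge0 .$$
So $(\mu_+,\mu_-)$ is optimal, and every optimal pair has $L_+(1-Q)=L_-(1+Q)=0$.

Fix an optimal pair. From (3.3) and $c>0$ we get $L_+((1+q)|A(W)|^2)=0$ and $L_+(1-q)=0$. By stability, the second equality implies $L_+((1-q)|A(W)|^2)=0$. Adding, we see that $A(W)$ is a null vector of $L_+$. By symmetry it is a null vector of $L_-$.

Let $\gamma=\alpha-\beta$ with $\alpha,\beta\in\mathcal A^2_e$. The polynomial $z^\alpha A(W)B(W)$ has degree at most $D$ by (3.2), so it is a null vector too. Pairing it with $z^\beta$ shows that $L_\pm$ vanish on the last term of (3.1). Therefore $L_+-L_-=\mu$ on $V(\mathcal A^1_e)$.

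At order $e$, the functional $L_+-\mu_+=L_--\mu_-$ satisfies (2.6). It is zero by Lemma 2.2 with $\rho=r-1$. In particular, the polynomials (2.4), formed with $\deg u_x\le r-1$, are null vectors of $L_+$, and $L_+(|u_x|^2)=\mu_+(\{x\})$. Lemma 2.1 now gives $L_+=\mu_+$ at order $D$. Likewise $L_-=\mu_-$. Finally, $\rho(X),\rho(Y)\le r-1\le D-2$. ∎

**Corollary 3.3.** *Every real measure on $\mathbb T^n$ with finitely many atoms is recovered by $\mathbf P^+_D$ for all sufficiently large $D$.*

*Proof.* It suffices to find an SOS certificate of some order. As in [7, §3.3], we compose an interpolant with a Chebyshev polynomial.

Let $U=\sum_\gamma\operatorname{Re}(c_\gamma z^\gamma)$ equal $1$ on $X$ and $-1$ on $Y$. Choose an odd integer $m$ so large that $t=\sin\frac{\pi}{2m}$ satisfies $t\sum|c_\gamma|\le1$. For $|c|=1$ we have $1\pm\operatorname{Re}(cz^{\alpha-\beta})=\frac12|z^\beta\pm cz^\alpha|^2$. So $1\pm tU$ belong to $\Sigma=\bigcup_d\Sigma_d$.

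Let $T$ be the polynomial $T(x)=\sin(m\arcsin x)$. Then $q=T(tU)$ is a certificate. By the Markov–Lukács theorem, each of $1\pm T$ has the form $(1+x)f^2+(1-x)h^2$ with real polynomials $f,h$. The cone $\Sigma$ is closed under products. It also contains the square of every real trigonometric polynomial, as one sees after multiplying by a monomial. Hence $1\pm q\in\Sigma$. ∎

## 4 A matching lower bound

### 4.1 Two parallel arcs

A conjugate-free certificate is the real part of a holomorphic polynomial, so it remains bounded inside the polydisc. Consider two nearby parallel arcs along which all angles increase. They lie on the boundaries of two analytic discs, and the certificate takes almost the same values deep inside both discs. It therefore cannot stay near $1$ on one arc and near $-1$ on the other.

To quantify this, let $\beta,\beta'\in\mathbb N^n$ have disjoint supports, with $1\le|\beta'|\le|\beta|$. Put $\kappa=|\beta'|/|\beta|$ and $\tau=\pi/|\beta'|$, and define $z(\zeta,\zeta')$ by
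$$z(\zeta,\zeta')_j=\begin{cases}e^{i\kappa\zeta}&\text{if }\beta_j>0,\\ e^{i\zeta'}&\text{otherwise.}\end{cases}$$
Then $z(\zeta,\zeta')^{\beta-\beta'}=e^{i|\beta'|(\zeta-\zeta')}$. Let
$$H_\pm=\{z\in\mathbb T^n:z^{\beta-\beta'}=\pm1\}.$$
For real $t$ we have $z(t,t)\in H_+$ and $z(t+\tau,t)\in H_-$. Every measure with $X\subset H_+$ and $Y\subset H_-$ has the certificate $q_0=\operatorname{Re}z^{\beta-\beta'}$. It is an SOS certificate of order $|\beta|$, because
$$1\pm q_0=\tfrac12\,|z^\beta\pm z^{\beta'}|^2.\tag{4.1}$$

**Proposition 4.1.** *Let $0<\varepsilon\le1$ and $s\ge1$. Put $\lambda=7/\varepsilon$, $\ell=\lambda^3\tau$ and $t_j=(j-\frac12)\ell/s$. Let $x^1,\dots,x^s,y^1,\dots,y^s$ be distinct points of $\mathbb T^n$ with*
$$\operatorname{dist}\big(x^j,z(t_j,t_j)\big)<\frac\tau s,\qquad \operatorname{dist}\big(y^j,z(t_j+\tau,t_j)\big)<\frac\tau s,\tag{4.2}$$
*and let $\mu=\sum_j(\delta_{x^j}-\delta_{y^j})$. If $D\le\varepsilon^4s|\beta'|/600$, then the value of $\mathrm{TV}(\mathcal A^2_D)$ is less than $\varepsilon\|\mu\|$.*

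*Proof.* Let $q=\operatorname{Re}p$ with $p\in\mathbb C[z]_D$ and $\|q\|_\infty\le1$. By the Poisson formula, $|\operatorname{Re}p|\le1$ on the closed polydisc. Hence, for $\operatorname{Im}\zeta,\operatorname{Im}\zeta'\ge0$, the function
$$u(\zeta,\zeta')=\operatorname{Re}p(z(\zeta,\zeta'))$$
is the real part of a holomorphic function and satisfies $|u|\le1$. Put $f_+(\zeta)=u(\zeta,\zeta)$ and $f_-(\zeta)=u(\zeta+\tau,\zeta)$.

*From the atoms to the arcs.* By (2.1) and $\kappa\le1$, the function $f_+$ is $D$-Lipschitz on $\mathbb R$. Using (4.2) and the midpoint rule, we get
$$\Big|\frac1s\sum_jq(x^j)-\frac1\ell\int_0^\ell f_+(t)\,dt\Big|\le\frac{D\tau}{s}+\frac{D\ell}{4s}.\tag{4.3}$$
The same bound holds for the points $y^j$ and $f_-$.

*From the arcs to the interior.* Put $h=\lambda\tau$ and $P_h(v)=h/(\pi(v^2+h^2))$. The functions $f_\pm$ are bounded and harmonic in the upper half-plane, so $f_\pm(t+ih)=\int f_\pm(t+v)P_h(v)\,dv$. A translation by $v$ changes their mean over $[0,\ell]$ by at most $2\min(1,|v|/\ell)\le2\sqrt{|v|/\ell}$. Since $\int|v|^{1/2}P_h(v)\,dv=\sqrt{2h}$, we obtain
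$$\Big|\frac1\ell\int_0^\ell\big(f_\pm(t)-f_\pm(t+ih)\big)dt\Big|\le2\sqrt{\frac{2h}\ell}=\frac{2\sqrt2}\lambda.\tag{4.4}$$

*From one disc to the other.* For fixed $t$, the function $\zeta\mapsto u(\zeta,t+ih)$ is harmonic and bounded by $1$ in the upper half-plane. Its horizontal derivative at height $h$ is at most $\int|P_h'|=2/(\pi h)$ in absolute value. Thus
$$|f_+(t+ih)-f_-(t+ih)|\le\frac{2\tau}{\pi h}=\frac2{\pi\lambda}.\tag{4.5}$$

We have $\|\mu\|=2s$, $D\tau/s\le\pi\varepsilon^4/600$ and $1+\lambda^3/4\le87/\varepsilon^3$. Combining (4.3)–(4.5) gives
$$\frac1{\|\mu\|}\int q\,d\mu\le\frac{D\tau}s\Big(1+\frac{\lambda^3}4\Big)+\frac{2\sqrt2+1/\pi}{\lambda}\le0.46\,\varepsilon+0.45\,\varepsilon<\varepsilon .$$
The result follows from (2.2). ∎

### 4.2 Examples that the complete hierarchy recovers

The certificate (4.1) has low order whatever the number of atoms. To obtain uniqueness at low order as well, we choose $\beta-\beta'$ with coprime entries. Then $H_\pm$ are connected, and small pieces of them already contain large interpolation sets.

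**Theorem 4.2.** *Let $n\ge2$, $k\ge1$, $d\ge2k+2$, $1\le s\le\binom{n+k}n$ and $0<\varepsilon\le1$. There is a nonempty open subset of $(\mathbb T^n)^{2s}$, consisting of tuples of distinct points $(x^j,y^j)_{j\le s}$, on which $\mu=\sum_j(\delta_{x^j}-\delta_{y^j})$ has the following properties.*

*(i) $\mathbf P_d$ recovers $\mu$, and so $\mu$ is the unique solution of $\mathrm{TV}(\mathcal A^1_d)$.*

*(ii) $\rho(\Xi)\le2k+1$, and so Prony's method recovers $\mu$ from $\mathcal A^2_{4k+3}$.*

*(iii) For $D\le\varepsilon^4ks/600$, the values of $\mathrm{TV}(\mathcal A^2_D)$ and $\mathbf P^+_D$ are less than $\varepsilon\|\mu\|$. In particular, neither problem recovers $\mu$.*

*Proof.* Take $\beta=(k+1,0,\dots,0)$ and $\beta'=(0,k,0,\dots,0)$. Then
$$H_+=\{(w^k,w^{k+1},z_3,\dots,z_n):\ w,z_3,\dots,z_n\in\mathbb T\},$$
and $H_-$ is a translate of $H_+$. If $0\le\alpha_1\le k$, the integer $k\alpha_1+(k+1)\alpha_2$ determines $(\alpha_1,\alpha_2)$. So the monomials of degree at most $k$ restrict to distinct characters of $H_+$. By analyticity, no nonzero $p\in\mathbb C[z]_k$ vanishes on a nonempty open subset of $H_+$ or of $H_-$.

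Choose $x^1,\dots,x^s\in H_+$ successively. At step $j$ we have $j-1<\dim\mathbb C[z]_k$, so some nonzero $p\in\mathbb C[z]_k$ vanishes at the previous points. Take $x^j\in H_+$ satisfying (4.2) with $p(x^j)\ne0$. The resulting evaluation functionals are linearly independent, so $\rho(X)\le k$. Choose $Y\subset H_-$ in the same way.

By (4.1), this measure has an SOS certificate of order $k+1$. Proposition 2.3 gives (i) in a neighbourhood of the configuration. Lemma 2.2 gives (ii), which persists in a neighbourhood. The inequalities (4.2) persist as well, so Proposition 4.1 gives (iii) for $\mathrm{TV}(\mathcal A^2_D)$. The value of its relaxation $\mathbf P_D^+$ is no larger. ∎

Since the set is open, the examples occur in polynomial interpolation for the bases used in [7], including $\varphi=(e^i,\dots,e^i)$. They also affect the linear program of [7, §3.5].

**Corollary 4.3.** *Fix the parameters of Theorem 4.2. Suppose that no coordinate of $\varphi$ is a root of unity, or that all coordinates equal $e^{2\pi i/N}$ with $N$ sufficiently large. Then there is a polynomial $g$ with $2s$ terms and coefficients $\pm1$ whose measure (1.1) satisfies (i)–(iii).*

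*In the second case, let $D\le\varepsilon^4ks/600$. Then some real polynomial with partial degrees less than $N$ agrees with $g$ at every $\varphi^\alpha$, $\alpha\in\mathcal A_D^2$, and has coefficient $\ell_1$-norm less than $2\varepsilon\|g\|_1$.*

*Proof.* In the first case the points $\varphi^b$, $b\in\mathbb N^n$, are dense in $\mathbb T^n$. In the second they form a grid that comes within $\pi/N$ of every point. This gives $g$.

Take $N\ge2\pi D$. By (2.1), an element of $V(\mathcal A^2_D)$ that is bounded by $1$ on the grid is bounded by $2$ on $\mathbb T^n$. By linear programming duality and (2.2), the least $\ell_1$-norm on the grid is at most twice the value of $\mathrm{TV}(\mathcal A^2_D)$. ∎

### 4.3 The worst case

Let $D_n(d)$ be the least $D$ such that every finitely atomic $\mu$ that is the unique solution of $\mathrm{TV}(\mathcal A^1_d)$ is also the unique solution of $\mathrm{TV}(\mathcal A^2_D)$. Let $D^{\rm sdp}_n(d)$ be the least $D$ such that $\mathbf P_D^+$ recovers every measure that $\mathbf P_d$ recovers.

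**Corollary 4.4.** *For $n\ge2$ and $d\ge4$, both $D_n(d)$ and $D_n^{\rm sdp}(d)$ lie between*
$$\frac{(d/5)^{n+1}}{600\,n!}\qquad\text{and}\qquad 2n(d+1)\big((2d+1)^n+1\big).$$
*For fixed $n$, both are therefore $\Theta(d^{n+1})$.*

*Proof.* For the lower bound, apply Theorem 4.2 with $\varepsilon=1$, $k=\lfloor d/2\rfloor-1\ge d/5$ and $s=\binom{n+k}n\ge k^n/n!$.

For the upper bound, let $\mu$ be the unique solution of $\mathrm{TV}(\mathcal A_d^1)$. If $r>\dim V(\mathcal A^1_d)$, some nonzero real measure $\nu$ on $\Xi$ annihilates $V(\mathcal A^1_d)$. The function $t\mapsto\|\mu+t\nu\|$ is affine near $0$, which contradicts uniqueness. So $r\le(2d+1)^n$, and Theorem 3.2 applies. ∎

**Corollary 4.5.** *For all $n\ge2$, $d\ge1$ and even $r\ge2$, there is a measure with $r$ atoms that is optimal for $\mathrm{TV}(\mathcal A^\infty_d)$ but is not optimal for $\mathrm{TV}(\mathcal A^2_D)$ for any $D\le ndr/3600$. Thus Theorem 3.2(a) is sharp up to an absolute constant.*

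*Proof.* Let $\beta$ and $\beta'$ equal $d$ on two disjoint sets of $\lfloor n/2\rfloor$ coordinates, and $0$ elsewhere. Then $|\beta'|\ge nd/3$ and $q_0\in V(\mathcal A^\infty_d)$. Put $s=r/2$ and $\varepsilon=1$. Choose distinct points $x^j\in H_+$ and $y^j\in H_-$ satisfying (4.2), and apply Proposition 4.1. ∎

## 5 Polynomials with positive coefficients

A positive measure has the certificate $q=1$, so only uniqueness is in question. By Proposition 2.3, the complete hierarchy recovers it at order $\rho(\Xi)+2$. Without conjugates, the worst case is governed by the number of atoms instead.

**Theorem 5.1.** *Let $\mu$ be a positive measure with $r$ atoms.*

*(a) It is the unique solution of $\mathrm{TV}(\mathcal A^2_D)$ for $D\ge r$, and $\mathbf P_D^+$ recovers it for $D\ge r+1$.*

*(b) Let $\omega=e^{2\pi i/r}$. Suppose that the atoms $\xi^0,\dots,\xi^{r-1}$ satisfy $\operatorname{dist}(\xi^k,(\omega^k,\dots,\omega^k))\le r^{-3/2}$. Then $\mu$ is not the unique solution of $\mathrm{TV}(\mathcal A^2_D)$ for any $D<r$.*

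*Proof.* (a) The constraint with $\alpha=0$ shows that every optimal measure is positive and that every optimal pair has $L_-=0$. In view of (2.5), it suffices to prove the following claim.

*If $L\succeq0$ has order $D\ge r$ and agrees with $\mu$ on $\mathbb C[z]_D$, then $L=\mu$.*

We use induction on $r$. It is enough to find Lagrange polynomials $u_\xi\in\mathbb C[z]_{r-1}$ for $\Xi$, with $\sum u_\xi=1$, such that all $(z_j-\xi_j)u_\xi$ are null vectors of $L$. Lemma 2.1 then shows that $L$ is a measure on $\Xi$, and its weights $L(u_\xi)$ are those of $\mu$.

If $r=1$, take $u_\xi=1$ and note that $|z_j-\xi_j|^2\in V(\mathcal A_1^2)$.

If $r\ge2$, some coordinate, say $z_1$, takes $m\ge2$ distinct values on $\Xi$. Let $E(z_1)$ be the monic polynomial of degree $m$ with these roots. Since $|E|^2\in V(\mathcal A^2_D)$, it is a null vector of $L$. For each root $a$, let $\ell_a(z_1)$ be the corresponding Lagrange polynomial of degree $m-1$.

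On $\mathbb T$, the function $z_1^{m-1}(|\ell_a|^2-\ell_a)$ is a polynomial of degree at most $2m-2$ that is divisible by $E$. Moreover, $E$ is a constant multiple of $z_1^m\overline E$ there. Hence
$$|\ell_a|^2-\ell_a=G_a\overline E$$
for some polynomial $G_a(z_1)$ of degree at most $m-1$.

The functional $L_a(f)=L(|\ell_a|^2f)$ has order $D-m+1$, and $L_a\succeq0$. For $p\in\mathbb C[z]_{D-m+1}$,
$$L_a(p)=L(\ell_ap)+\langle G_ap,E\rangle=\int\ell_ap\,d\mu=\int p\,d\mu_a,$$
where $\mu_a$ is the restriction of $\mu$ to $\{z_1=a\}$. This measure has $r_a\le r-m+1$ atoms, so $L_a=\mu_a$ by induction.

Take Lagrange polynomials $v_\xi$ of degree at most $r_a-1$ for the support of $\mu_a$. After replacing one of them by $1$ minus the sum of the others, we may assume that they sum to $1$. Then $L_a(|(z_j-\xi_j)v_\xi|^2)=0$, so the polynomials $u_\xi=\ell_av_\xi$ have the required properties.

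(b) Let $h\in V(\mathcal A^2_D)$ be nonnegative and vanish on $\Xi$, and let $M$ be its mean. We show that $M=0$.

For each $z\in\mathbb T^n$, the function $w\mapsto h(wz)$ is a nonnegative trigonometric polynomial of degree at most $D$. Its mean is again $M$, because $h=\operatorname{Re}p$ and both means equal $\operatorname{Re}p(0)$. The Fejér–Riesz theorem and the Cauchy–Schwarz inequality give $\|h\|_\infty\le(D+1)M\le rM$.

Both $h$ and its gradient vanish at $\xi^k$. Two applications of Bernstein's inequality give
$$h(\omega^k,\dots,\omega^k)\le\tfrac12D^2r^{-3}\cdot rM\le M/2 .$$
Since $D<r$, the average of the left side over $k$ equals $M$. Hence $M=0$ and $h=0$.

By compactness, there is $t>0$ such that $\int h\,d\mu\ge t\int h\,d\sigma$ for all nonnegative $h\in V(\mathcal A^2_D)$, where $\sigma$ is the Haar measure. This space contains the constants. By the M. Riesz extension theorem, $\mu-t\sigma$ agrees on it with a positive measure $\nu$. Then $\nu+t\sigma$ is an optimal solution different from $\mu$. ∎

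**Example 5.2.** Let $n\ge2$ and $N=7n^2$, let all coordinates of $\varphi$ equal $e^{2\pi i/N}$, and let
$$g(x)=\sum_{k=1}^nx_k\,(x_1\cdots x_n)^{7n(k-1)}.$$
Put $\omega=e^{2\pi i/n}$ and $\eta=2\pi/N\le n^{-3/2}$. The $k$-th atom is $(\omega^{k-1},\dots,\omega^{k-1})$ with its $k$-th coordinate multiplied by $e^{i\eta}$. By Theorem 5.1, conjugate-free total variation minimization first succeeds at degree $n$. So this problem and the simplified hierarchy both need at least $|\mathcal A^2_n|=\binom{2n}n$ evaluations.

On the other hand, the matrix whose rows are the atoms is
$$\operatorname{diag}(\omega^{k-1})\,\big(J+(e^{i\eta}-1)I\big),$$
where $J$ is the all-ones matrix. Its singular values are $|e^{i\eta}-1|$ and $|n-1+e^{i\eta}|$. It is therefore invertible, with condition number $O(n^3)$, and $\rho(\Xi)=1$. Thus $\mathbf P_3$ recovers $g$ from $O(n^6)$ evaluations, and Prony's method recovers it from $\binom{n+3}3$ conjugate-free evaluations.

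## 6 Conclusion

The simplified hierarchy of [7] recovers every real measure with finitely many atoms at a finite order. For fixed $n\ge2$, matching the complete hierarchy at order $d$ requires order $\Theta(d^{n+1})$ in the worst case. Prony's method recovers our examples from conjugate-free data of low degree, so the loss comes from minimizing the total variation. Three remarks describe the scope of these results.

- The lower bounds concern the degree. They become bounds on the number of evaluations for the sets $\mathcal A_D^2$ used in [7], but other subsets of $\mathbb N^n$ can be much cheaper. If $\mu$ is the *unique* solution of $\mathrm{TV}(\mathcal A^\infty_d)$, the proof of Theorem 3.2(a) needs (3.1) only for $e=d$ and $m=1$. It then uses only the exponents $\gamma+kd(1,\dots,1)$ with $\gamma\in\mathcal A_d^\infty$ and $1\le k\le2r$. This tube around the diagonal has at most $2r(2d+1)^n$ points.
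- The lower bounds are worst-case statements, and the largest gaps occur when atoms of the same sign are close together. They are consistent with the good behaviour observed in [7] on polynomials with few terms.
- The factor $n$ in Theorem 3.2(a) is necessary when one starts from $\mathcal A_d^\infty$. We do not know whether it is necessary when one starts from $\mathcal A^1_d$.
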